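# Why so? and Why no?

Claude

*Autonomous unpublished manuscript*

# The Price of Removing Preemption from Functional Causality

## ABSTRACT

The *functional causes* of Meliou, Gatterbauer, Moore and Suciu depend on how a Boolean function is written: one formula can preempt a cause that an equivalent formula exhibits. We ask how far this dependence can be controlled by rewriting, and at what cost.

We consider formulas over $n$ inputs with gates of fan-in at most two, and show that (i) a size increase by a factor $O(n)$ recovers all WHY SO? causes, or all WHY NO? causes, (ii) a factor $O(n^2)$ recovers both kinds at once, and (iii) *both exponents are optimal*. The lower bounds are unconditional, concern an explicit function, and hold for arbitrary binary gates as well as for AND/OR/NOT formulas. We also characterize exactly which patterns of causes the formulas for a given function can have. Finally, we show that every first-order query has an equivalent one whose lineage, over any fixed finite domain, preempts no cause.

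## 1. INTRODUCTION

An explanation of a query result is most useful when it does not depend on accidents in the way the query was written. Functional causality [15] deliberately reads more from a formula than its truth table, because this lets it model *preemption*. The author of a query therefore has some control over which tuples get blamed. The following example is the two-thrower network of [15] in a database setting.

EXAMPLE 1.1 (APPROVALS). *A payment appears in the view `Approved` if a manager signed it ($A$) or a deputy signed it ($B$). Suppose both did. If the view is a union, its lineage is $A\vee B$, and both signatures are causes. If it consults the deputy only when no manager's signature exists, the lineage is $A\vee(\bar A\wedge B)$, and the deputy's signature is not a cause. An auditor would like an equivalent view that hides no cause, both for approved payments (WHY SO?) and for rejected ones (WHY NO?).*

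Here the auditor can simplify the formula by hand. In general, one could treat the whole function as a single node of the network, but that gives up the description by simple operators. Another option is a *hazard-free* formula, which hides no cause but can be superpolynomially larger [8]. We therefore ask: **how large must an equivalent formula be if it is to preempt nothing?**

The answer is a polynomial, and we determine its exponent. The table shows the worst-case factor by which the size must grow.

| Causes that must be exhibited | Sufficient | Necessary |
|---|---|---|
| all WHY SO? causes | $O(n)$ | $n^{1-o(1)}$ |
| all WHY NO? causes | $O(n)$ | $n^{1-o(1)}$ |
| both | $O(n^2)$ | $n^{2-o(1)}$ |

The cost of answering both questions with one formula is thus the *product* of the two separate costs.

**Summary and outline.** Section 2 restates functional causality in terms of subcubes. Section 3 gives the upper bounds (Sect. 3.1), characterizes the realizable patterns of causes (Sect. 3.2), and gives the matching lower bounds, which are the main technical result (Sect. 3.3). Section 4 applies the construction to first-order queries. Sections 5 and 6 cover related work and open problems. All proofs are in the appendix.

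## 2. CAUSALITY

**General notions.** A *formula* over $X_1,\dots,X_n$, $n\ge2$, is a tree whose leaves are variables or constants and whose inner nodes are NOT gates or arbitrary binary gates. It is *primitive* if it uses only AND, OR and NOT. Its *size* $|\Phi|$ is its number of leaves. We remove double negations, so there are at most $4|\Phi|$ nodes. A formula *omits* a variable that labels none of its leaves.

We write $x\oplus S$ for the assignment $x$ with the variables in $S$ inverted, and $Q(x,S)=\{x\oplus S':S'\subseteq S\}$ for the subcube that $S$ spans at $x$. For a subcube $Q$, $G(Q)$ is the set of values that $G$ takes on $Q$.

### 2.1 Functional Causes

The *dissociation expression* of $\Phi$ with respect to $X_i$ renames as few variables as possible, so that at each gate containing $X_i$ the arguments share no other variable [15, Def. 2.8 and Thm. 2.10]. With binary gates, this gives each maximal subformula that omits $X_i$ a private copy of its variables.

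DEFINITION 2.1 (FUNCTIONAL CAUSE [15]). *$X_i$ is a* cause *for $\Phi$ at $x$ if there is a* support *$S\not\ni X_i$ such that:*

(a) *inverting $S\cup\{X_i\}$ changes the value of $\Phi$;*

(b) *inverting any subset of the copies of $S$ leaves the value of the dissociation expression unchanged.*

*Its* responsibility *is $1/(1+|S|)$ for a smallest support.*

The definition in [15] is phrased with potential functions, which equal the truth values on Boolean inputs.

### 2.2 Ranges and Witnesses

Let $\Phi$ compute $f$, and let $Z_i$ be the set of assignments at which $X_i$ is counterfactual, i.e. where inverting $X_i$ changes $f$. An *$i$-cube* is a subcube on which $X_i$ is fixed and $f$ is constant. An *$i$-witness* is an $i$-cube that meets $Z_i$.

DEFINITION 2.2 (RANGE). *Let $X_i$ be fixed on $Q$. If $G$ is a leaf or omits $X_i$, its* range *is $R_i(G,Q)=G(Q)$. Otherwise, $R_i(G,Q)$ is the set of values of the top gate of $G$ as its arguments vary independently over their ranges. We call $Q$* $i$-stable *for $\Phi$ if $R_i(\Phi,Q)$ is a singleton.*

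LEMMA 2.3 (WITNESSES). *A set $S\not\ni X_i$ is a support for $X_i$ at $x$ iff $Q(x,S)$ is $i$-stable and $x\oplus S\in Z_i$. Hence $X_i$ is a cause at $x$ iff $x$ lies in an $i$-stable $i$-witness.*

In the network consisting of a single node with equation $f$, nothing is dissociated, and every $i$-cube is stable. We call its causes and responsibilities *semantic*. Thus $X_i$ is a semantic cause at $x$ iff $x$ lies in an $i$-witness. Every cause for a formula is a semantic cause, and we say that the remaining semantic causes are *preempted*.

DEFINITION 2.4 (COMPLETENESS). *A formula for $f$ is* WHY SO? complete *if it preempts no cause at any $x$ with $f(x)=1$, and* WHY NO? complete *if it preempts no cause at any $x$ with $f(x)=0$. It is* complete *if it is both.*

## 3. FORMAL PROPERTIES

### 3.1 Removing Preemption

We use the classical hazard-free multiplexer (see [7, 8]):
$$\mathrm{mux}(X;G_0,G_1)=(\bar X\wedge G_0)\vee(X\wedge G_1)\vee(G_0\wedge G_1).$$
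Let $\Phi^{ij}_{ab}$ be obtained from $\Phi$ by substituting $a$ for $X_i$, and then $b$ for any remaining occurrences of $X_j$. Define
$$C_i=\mathrm{mux}(X_i;\Phi|_{X_i=0},\Phi|_{X_i=1}),$$
$$C_{ij}=\mathrm{mux}\big(X_i;\ \mathrm{mux}(X_j;\Phi^{ij}_{00},\Phi^{ij}_{01}),\ \mathrm{mux}(X_j;\Phi^{ij}_{10},\Phi^{ij}_{11})\big).$$

THEOREM 3.1 (UPPER BOUNDS). *Let $\Phi$ have size $s$. The following formulas are equivalent to $\Phi$, under any bracketing.*

1. *$\bigvee_iC_i$ is WHY SO? complete and $\bigwedge_iC_i$ is WHY NO? complete. Each has size at most $n(4s+2)$.*
2. *$\Phi^*=\bigvee_i\bigwedge_jC_{ij}$ is complete and has size at most $n^2(16s+10)$. Moreover, for every $i$, all $i$-cubes are $i$-stable for $\Phi^*$, so its responsibilities are the semantic ones.*

**Intuition.** The formula $C_i$ never preempts $X_i$. One stable disjunct makes a true disjunction stable, but a false disjunction needs *all* of its disjuncts to be stable. The second index $j$ provides this.

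Only primitive gates are added. The causes of a network with shared nodes are those of its unfolded formula, so the same constructions apply to such networks.

### 3.2 Realizable Patterns of Causes

One may also wish to preempt some causes on purpose. The *pattern* of a formula is $(U_1,\dots,U_n)$, where $U_i$ is the set of assignments at which $X_i$ is a cause.

THEOREM 3.2 (REALIZATION). *$(U_1,\dots,U_n)$ is the pattern of some formula for $f$ iff each $U_i$ contains $Z_i$ and is a union of $i$-witnesses. If $f$ has a formula of size $s$, and membership in $U_i$ has one of size $s_i$, then such a pattern is realized in size $O(n^2s+\sum_is_i)$.*

In particular, the choices for different inputs never constrain each other.

COROLLARY 3.3 (SELECTING CAUSES). *Let $f$ have a formula of size $s$, and let $J$ be any set of inputs. There is a formula for $f$ of size $O(n^2s)$ that never preempts an input in $J$, and in which the other inputs are causes only where they are counterfactual.*

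### 3.3 Lower Bounds

Let $N$ be large, and put
$$\lambda=\lceil\log_2N\rceil,\qquad \nu=4\lambda^2+2,\qquad k=\tbinom{\nu}{2}.$$
Let $m$ be the power of two with $16k^2\le m<32k^2$, and let $\ell=k\log_2m$. Identify $[k]$ with the possible edges on $\nu$ vertices. Let $h:\{0,1\}^k\to\{0,1\}$ be true iff every connected component of the given graph has an even number of vertices.

The inputs of our function are a matrix $W\in\{0,1\}^{\ell\times N}$ and vectors $t\in\{0,1\}^N$ and $y\in\{0,1\}^m$. There are $n=N^{1+o(1)}$ of them. We read the $\ell$ bits of $Wt$, computed modulo 2, as an *address map* $r:[k]\to[m]$. Writing $\mathrm{par}$ for the parity of all entries, define
$$F(W,t,y)=h(y_{r(1)},\dots,y_{r(k)})\ \oplus\ \mathrm{par}(W)\ \oplus\ \big(\mathrm{par}(t)\wedge[\,y\in\{\mathbf0,\mathbf1\}\,]\big).$$

THEOREM 3.4 (TIGHTNESS). *Let $\beta=1$ for formulas with arbitrary binary gates, and $\beta=2$ for primitive formulas. In each of the two classes:*

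1. *$F$ has a formula of size $n^{\beta+o(1)}$.*
2. *Every formula for $F$ that is WHY SO? complete or WHY NO? complete has size at least $n^{\beta+1-o(1)}$.*
3. *Every complete formula for $F$ has size at least $n^{\beta+2-o(1)}$.*

These bounds only assume that the causes are exhibited. They place no requirement on responsibilities.

**Intuition.** We show that the two indices in Theorem 3.1 are unavoidable. For every pair $t_i,t_j$, a complete formula must contain a large subformula that omits both but contains nearly all other entries of $t$. Subformulas that are too small, or that omit too many entries, know almost nothing about $r$. If only those were available, the formula would yield an impossibly cheap protocol for finding a matching edge across an odd cut.

The polynomial bound of Theorem 3.1 relies on dissociation being *minimal*.

PROPOSITION 3.5 (FULL DISSOCIATION). *Change Definition 2.1 so that every occurrence of a variable other than $X_i$ becomes a separate copy. Then some function of $O(\nu^2)$ inputs has formulas of size $\nu^{O(\log\nu)}$, while its complete formulas have size $2^{\Omega(\nu)}$.*

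## 4. EXPLAINING QUERY RESULTS

Fix a relational schema. Over a finite nonempty domain, treat every possible tuple as an input variable. The *lineage* of a first-order sentence is obtained by expanding the quantifiers over the domain, evaluating equalities, and propagating constants. The construction of Theorem 3.1 can be carried out on the query itself, independently of the data.

THEOREM 4.1 (QUERY REWRITING). *Every first-order sentence $q$ has an equivalent first-order sentence $q^*$ of length $O(|q|)$ whose lineage, over every finite nonempty domain, is complete and has the semantic responsibilities.*

Consequently, if $q_1$ and $q_2$ are equivalent, then $q_1^*$ and $q_2^*$ have the same causes with the same ranking. This holds for answers and for non-answers, and in the presence of negation. The theorem concerns what a lineage exhibits. It does not make causes easier to compute.

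## 5. RELATED WORK

**Causality.** Functional causes [15] refine the actual causes of Halpern and Pearl [6]. It is shown in [15] that expanding a network can remove causes, and cannot do so in the absence of negation. We are not aware of earlier bounds on the cost of restoring causes, or of a characterization of the realizable patterns. Later work in databases [16, 3, 19] mostly uses notions that do not inspect the form of the lineage.

**Hazards.** Under full dissociation, ranges become Kleene's three-valued logic, and a constant subcube that is not stable is a *hazard* [7]. The closest work is that of Ikenmeyer et al. [8]. They prove that removing all hazards from a circuit can cost an exponential factor, and that the cost is polynomial if only a constant number of inputs is undetermined. Proposition 3.5 is a variant of their lower bound. In Theorem 3.1 any number of inputs may be undetermined. The new difficulty in Theorem 3.4 is that subformulas omitting the candidate cause are evaluated exactly, so they act as oracles. Monotone circuits with a different kind of oracle are studied in [13].

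**Techniques.** Combining pairwise solutions by a join of meets is a classical device, familiar from the lattice form of the Stone–Weierstrass theorem and from [2]. Lemma C.2 combines the Karchmer–Wigderson game [12], in its hazard-free form [9], with Spira's balancing argument [18]. Lemma C.3 is the argument of Raz and Wigderson [17]. The function $h$ is the odd-factor function (see [4]), and computing addresses by parities goes back to Andreev [1].

## 6. CONCLUSIONS AND FUTURE WORK

Preemption can always be removed from a formula. In the worst case, the size grows by a factor $n^{1\pm o(1)}$ for one kind of question and $n^{2\pm o(1)}$ for both. Our lower bounds are for formulas, and the optimal factor for networks with shared nodes remains open. We also leave open which patterns of *responsibilities*, rather than of causes, can be realized.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
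|---|---|
| $Z_i$ | Assignments at which $X_i$ is counterfactual |
| $R_i(G,Q)$ | Range of $G$ on $Q$ with respect to $X_i$ |
| $N,\lambda$ | Length of $t$, and $\lceil\log_2N\rceil$ |
| $\nu,k$ | Numbers of vertices and of possible edges: $\Theta(\lambda^2)$ and $\Theta(\lambda^4)$ |
| $m,\ell$ | Lengths of $y$ and of $Wt$: $\Theta(\lambda^8)$ and $\Theta(\lambda^4\log\lambda)$ |
| $r$ | The address map $[k]\to[m]$ encoded by $Wt$ |

## B. DETAILS SECTION 2

Three facts follow by induction on $G$.

- **(R1)** $G(Q)\subseteq R_i(G,Q)$, with equality if $Q$ is a single point.
- **(R2)** The range of any gate is contained in the image of the ranges of its arguments. Equality holds if $X_i$ occurs below the gate.
- **(R3)** If $Q'\subseteq Q$, then $R_i(G,Q')\subseteq R_i(G,Q)$.

PROOF LEMMA 2.3 (WITNESSES). As the inverted copies of $S$ vary, each maximal subformula omitting $X_i$ is evaluated at an independently chosen point of $Q(x,S)$. The dissociation expression therefore takes exactly the values in $R_i(\Phi,Q(x,S))$, and condition (b) says that $Q(x,S)$ is $i$-stable. In that case $f(x\oplus S)=f(x)$ by (R1), so condition (a) says that $x\oplus S\in Z_i$.

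For the second claim, a support $S$ gives the stable witness $Q(x,S)$. Conversely, let $Q\ni x$ be a stable witness, and choose $S$ with $x\oplus S\in Q\cap Z_i$. Then $Q(x,S)\subseteq Q$ is stable by (R3). □

## C. DETAILS SECTION 3

### C.1 Removing Preemption

LEMMA C.1 (MULTIPLEXER). *If $R_e(G_c,Q)=\{v\}$ for every value $c$ that $X$ takes on $Q$, then $R_e(\mathrm{mux}(X;G_0,G_1),Q)=\{v\}$.*

PROOF. We use (R2). If $v=0$, each of the three terms has a factor with range $\{0\}$. If $v=1$ and $X$ is fixed, the term selected by $X$ has range $\{1\}$. If $v=1$ and $X$ is free, the term $G_0\wedge G_1$ has range $\{1\}$. □

PROOF THEOREM 3.1 (UPPER BOUNDS). Each $C_i$ and each $C_{ij}$ computes $f$, and their sizes are $4s+2$ and $16s+10$.

Let $Q$ be an $e$-cube with value $v$, and suppose $e\in\{i,j\}$. If $X_i$ takes the value $a$ on $Q$ and $X_j$ takes the value $b$ on $Q$, then the substitution defining $\Phi^{ij}_{ab}$ maps $Q$ into itself. Hence $\Phi^{ij}_{ab}$ equals $v$ throughout $Q$. Since it omits $X_e$, its range is $\{v\}$. Applying Lemma C.1 to the inner and then the outer multiplexer gives $R_e(C_{ij},Q)=\{v\}$. In the same way, $R_e(C_e,Q)=\{v\}$.

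By (R2), $Q$ is therefore stable for $\bigvee_iC_i$ if $v=1$, and for $\bigwedge_iC_i$ if $v=0$. Now consider $\Phi^*$. If $v=1$, every conjunct of the disjunct with $i=e$ has range $\{1\}$. If $v=0$, every disjunct contains a conjunct with range $\{0\}$, namely the one with $j=e$. In both cases $Q$ is stable. Lemma 2.3 gives the claims. □

### C.2 Realizable Patterns

PROOF THEOREM 3.2 AND COROLLARY 3.3. Necessity follows from Lemma 2.3, because single points are always stable.

For sufficiency, take arbitrary sets $V_i\subseteq\{0,1\}^n$, defined by formulas $\Gamma_i$. Put
$$A_i=\mathrm{mux}(X_i;\Gamma_i|_{X_i=0},\Gamma_i|_{X_i=1}),\qquad E_i=\bigvee_{j\ne i}\Big(\big(X_j\wedge(X_i\vee\bar X_i)\big)\wedge\bar X_j\Big),$$
$$D=\bigvee_i(E_i\wedge\neg A_i),\qquad \Theta=(\Phi^*\vee D)\wedge\neg D .$$
Since $D$ is identically false, $\Theta$ computes $f$. Its size is $O(n^2s+\sum_i|\Gamma_i|)$.

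We claim that an $i$-cube $Q$ is $i$-stable for $\Theta$ iff it is a point or lies inside $V_i$. Points are stable, so assume that $Q$ has a free variable.

For $e\ne i$, consider the term of $E_e$ with index $j$. If $j\ne i$, it omits $X_i$ and is identically false. If $j=i$, it has both $X_i$ and $\bar X_i$ as factors, and $X_i$ is fixed. Hence $R_i(E_e,Q)=\{0\}$. In contrast, the term of $E_i$ indexed by a free variable has range $\{0,1\}$, so $1\in R_i(E_i,Q)$.

**Case A: $Q\subseteq V_i$.** By Lemma C.1, $R_i(A_i,Q)=\{1\}$. So $R_i(D,Q)=\{0\}$, and $Q$ is stable by Theorem 3.1 and (R2).

**Case B: $Q\not\subseteq V_i$.** By (R1), $1\in R_i(\neg A_i,Q)$. All gates above $E_i$ contain $X_i$, so (R1) and the equality in (R2) give $R_i(D,Q)=\{0,1\}$. It follows that $R_i(\Theta,Q)=\{0,1\}$.

By the claim, $X_i$ is a cause for $\Theta$ exactly on $Z_i$ and on the $i$-witnesses contained in $V_i$. Taking $V_i=U_i$ proves the theorem. Taking $V_i=\{0,1\}^n$ for the inputs in $J$, and $V_i=\emptyset$ for the others, proves the corollary. □

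### C.3 Two Communication Lemmas

If the leaves of a formula are labelled by nonempty subsets of $\{0,1\}$, we *propagate* the labels by taking images gate by gate.

LEMMA C.2 (SEARCH). *Suppose Alice and Bob each label the leaves of a known formula of size $s$, and their propagated sets at the root are disjoint. With $O(\log s)$ bits of deterministic communication they can find a leaf at which their labels are disjoint.*

PROOF. The players repeatedly choose a node that has between one third and two thirds of the remaining original leaves below it, and exchange their sets at that node. If the sets are disjoint, they continue inside its subtree. Otherwise they replace the subtree by a constant belonging to both sets. This can only shrink the sets at the root, which stay nonempty and disjoint.

After $O(\log s)$ rounds, one original leaf remains. Its labels are disjoint, since a common value there would give a common value at the root. □

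In the *matching game*, Alice has a perfect matching $M$ on $\nu$ vertices. Bob has a vertex set of odd size, and $K$ is the set of pairs with exactly one end in it. They must find an edge in $M\cap K$. Note that $h=1$ on every graph containing $M$, and $h=0$ on every graph disjoint from $K$.

LEMMA C.3 (MATCHING GAME, AFTER [17]). *For $\nu=4d+2$, every deterministic protocol for the matching game uses $\Omega(\nu)$ bits.*

PROOF. Deciding whether $U,V\subseteq[d]$ are disjoint, with public coins and error at most $1/3$, takes $\Omega(d)$ bits [11]. We reduce this problem to the game.

Use four vertices $c_1,\dots,c_4$ for each $c\in[d]$, and two special vertices. Alice matches the special vertices to each other. She takes $c_1c_2$ and $c_3c_4$ if $c\in U$, and $c_1c_3$ and $c_2c_4$ otherwise. Bob's set consists of one special vertex, and of $c_1,c_3$ for each $c\in V$. Then $M\cap K$ consists of the special edge and two edges for each $c\in U\cap V$.

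The players relabel the vertices by a public random permutation, run the protocol, and answer "disjoint" iff it returns the special edge. This is always correct for disjoint sets. For intersecting sets, $|M\cap K|\ge3$. The permutations that preserve both inputs act transitively on $M\cap K$. Given the relabelled inputs, the special edge is thus uniform among these edges, and is returned with probability at most $1/3$. □

### C.4 Forced Witnesses

Call $(W,t)$ *quiet for $i$* if $\mathrm{par}(W)=\mathrm{par}(t)=0$, $t_i=0$, and column $i$ of $W$ is zero. For fixed $(W,t)$, a value $a\in\{0,1\}$ and a set $A\subseteq[m]$, define:

- the subcube $Q^a(A)$ of all $(W,t,y)$ with $y_u=a$ for every $u\in A$;
- its point $x^a(A)$, at which $y_u=1-a$ for every $u\notin A$.

We write $R_i$, $i$-stable and $i$-witness with respect to the variable $t_i$.

LEMMA C.4 (FORCING). *Let $\Theta$ compute $F$, and let $(W,t)$ be quiet for $i$.*

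1. *If $\Theta$ is WHY SO? complete, then $R_i(\Theta,Q^1(r(M)))=\{1\}$ for every perfect matching $M$.*
2. *If $\Theta$ is WHY NO? complete, then $R_i(\Theta,Q^0(r(K)))=\{0\}$ for every odd cut $K$.*

PROOF. Let $A=r(M)$ and $x=x^1(A)$. We have $F=1$ on $Q^1(A)$. At the point $(W,t,\mathbf1)$, inverting $t_i$ preserves $r$ and changes $F$. So $Q^1(A)$ is an $i$-witness containing $x$. By completeness, $x$ lies in some $i$-stable $i$-witness $Q$. By (R3), it suffices to show $Q\supseteq Q^1(A)$.

At $x$, inverting one entry of column $i$ preserves $r$, because $t_i=0$, and changes $\mathrm{par}(W)$. It therefore changes $F$. Hence column $i$ is zero throughout $Q$.

It follows that at every point of $Q$, inverting $t_i$ preserves $r$. It can then change $F$ only if $y\in\{\mathbf0,\mathbf1\}$. Since $Q$ is a witness and a product set, it contains $(W,t,\mathbf0)$ or $(W,t,\mathbf1)$. The former is impossible, because $F(W,t,\mathbf0)=h(\mathbf0)=0$. So $Q$ contains the subcube spanned by $x$ and $(W,t,\mathbf1)$, which is $Q^1(A)$.

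Part 2 is symmetric, using $F=0$ on $Q^0(r(K))$ and $h(\mathbf1)=1$. □

### C.5 Light Subformulas

Fix $0<\delta<1$, and let $N$ be sufficiently large. Put $\mu=2\ell+2$ and $q=\lambda^5$, so that $q\ge4\ell$ and $2^{-\ell}\le N^{-8}$.

A subformula is *heavy* if it omits at most $\mu$ of the variables $t_1,\dots,t_N$. When we work in the class of primitive formulas, we require in addition that its size exceed $N^{2-\delta}$. All other subformulas are *light*.

The next lemma is needed only for primitive formulas. We write $\hat g(S)=\mathbb E_t\big[g(t)(-1)^{\sum_{u\in S}t_u}\big]$, and call a sum of squared coefficients a *weight*. We use three published facts.

- **(F1)** [10] For fixed $0<\varepsilon<1/2$ and large $s$, a primitive formula of size at most $s$, viewed as $\pm1$-valued, has weight at most $\exp(-s^{\varepsilon/3})$ on the sets of size above $s^{1/2+\varepsilon}$.
- **(F2)** (Nisan and Smolensky, see [5]) A Boolean function of real degree $d$ has a decision tree of depth at most $2d^4$.
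- **(F3)** [14] A depth-three unbounded fan-in AND/OR circuit of size $s$ has weight at most $2s\,2^{-u^{1/3}/20}$ on the sets of size above $u$.

LEMMA C.5 (CORRELATION). *Let $g$ be a 0/1-valued function of at most $N$ variables. Suppose $g$ is an AND of at most $2^q$ ORs, each of at most $2^q$ primitive formulas of size at most $N^{2-\delta}$. Then $|\hat g(S)|\le2^{-q}$ whenever $|S|\ge N/4$.*

PROOF. Keep each variable alive with probability $p=\lambda^{70}/N$, and fix the others uniformly at random. Let $\varphi$ be one of the formulas, viewed as $\pm1$-valued. By (F1) with $s=N^{2-\delta}$ and $\varepsilon=\delta/8$, its weight above level $N^{1-\delta/4}$ is at most $\exp(-N^{\delta/24})$. The expected weight of its restriction at level $d$ is therefore
$$\sum_{S'}\hat\varphi(S')^2\Pr[S'\text{ has exactly }d\text{ live variables}]\le(pN^{1-\delta/4})^d+\exp(-N^{\delta/24}).$$

A $\pm1$-valued function of degree exactly $d$ has weight at least $4^{-d}$ at level $d$, because a top coefficient is a nonzero average of $2^d$ signs. Apply Markov's inequality for each $d$ with $q<d\le2\lambda^{70}$. More than $2\lambda^{70}$ variables stay alive with probability at most $e^{-\lambda^{70}/3}$. Altogether, the restriction of $\varphi$ has degree above $q$ with probability at most $2^{-10q}$.

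Except with probability $2^{-8q}$, all the formulas thus have degree at most $q$. By (F2) they then have DNFs of size $2^{O(q^4)}$, so the restriction of $g$ is a depth-three circuit of size $2^{O(\lambda^{20})}$. Except with probability $e^{-\lambda^{70}/32}$, the set $S$ has more than $\lambda^{70}/8$ live variables. When both events occur, (F3) bounds the restricted coefficient at the live part of $S$ by $2^{-2q}$ in absolute value. Since $\hat g(S)$ is the expectation of that coefficient times a sign, the claim follows. □

For fixed $(W,t)$, a subformula $G$, and $a,v\in\{0,1\}$, define
$$\mathcal F(G,a,v)=\{B\subseteq[m]:\ |B|\le k,\ G(x^a(B))=v\}.$$
A *transversal* of a family is a set that meets each of its members. *Minimal* refers to inclusion.

LEMMA C.6 (SHORT TRANSVERSALS). *Let $\Theta$ be a formula for $F$ of size at most $N^5$, and let $I\subseteq[N]$ with $1\le|I|\le2$. There is a pair $(W,t)$ such that:*

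1. *$(W,t)$ is quiet for each $i\in I$, and $r$ is injective.*
2. *For every light subformula $G$ and all $a,v$, every minimal transversal of $\mathcal F(G,a,v)$ that lies in the image of $r$ has at most $2\lambda$ elements.*

PROOF. Set the entries of $t$ and the columns of $W$ indexed by $I$ to zero, and choose all other entries uniformly. Both parities vanish with probability $1/4$. Given any $t\ne0$, the map $r$ is uniform. So $r$ fails to be injective with probability at most $k^2/(2m)+2^{2-N}<1/16$.

There are at most $16N^5$ triples $(G,a,v)$. It therefore suffices to show that each violates condition 2 with probability at most $3N^{-8}$.

Fix a triple, and fix $W$ for the moment. For $T\subseteq[m]$ with $|T|\le k$, let $g_T(t)\in\{0,1\}$ indicate that $T$ is a minimal transversal of $\mathcal F(G,a,v)$. This is a function of the entries of $t$ outside $I$. Identifying vectors with sets, put
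$$\eta=\max_{T}\ \max_{0\ne z\in\{0,1\}^\ell}\ |\hat g_T(z^{\top}W)|.$$

*Step 1: $\eta\le2^{-4\ell}$, except with probability $2^{-\ell}$ over $W$.* For each $z\neq0$, the vector $z^\top W$ is uniform outside $I$.

Suppose first that $G$ omits more than $\mu$ entries of $t$. At least $2\ell$ of these lie outside $I$. Except with probability $2^\ell2^{-2\ell}$, every $z^\top W$ has a 1 in such a position. No $g_T$ depends on these positions, so $\eta=0$.

Otherwise $G$ is primitive and has size at most $N^{2-\delta}$. Letting $B$ range over the sets of size at most $k$, we have
$$g_T=\bigwedge_{B\cap T=\emptyset}[G(x^a(B))\ne v]\ \wedge\ \bigwedge_{u\in T}\ \bigvee_{B\cap T=\{u\}}[G(x^a(B))=v].$$
There are at most $(m+1)^k\le2^{2\ell}$ such sets $B$, and each bracket is a restriction of $G$ or of its negation. So Lemma C.5 applies. Except with probability $2^\ell e^{-\Omega(N)}\le2^{-\ell}$, every $z^\top W$ has at least $N/4$ ones. In that case $\eta\le2^{-q}\le2^{-4\ell}$.

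*Step 2: counting transversals.* A family of sets of size at most $k$ has at most $k^u$ minimal transversals of size $u$. Indeed, each of them is produced in $u$ steps by repeatedly adding one of its elements from the first member of the family that is not yet met. Also, a fixed set of size $u$ lies in the image of a uniform map $\rho:[k]\to[m]$ with probability at most $(k/m)^u$.

*Step 3: combining.* For each map $\rho$, viewed as a vector of $\ell$ bits,
$$\mathbb E_t\big[g_T(t)\,[Wt=\rho]\big]=2^{-\ell}\sum_z(-1)^{z\cdot\rho}\,\hat g_T(z^\top W)\le2^{-\ell}\,\mathbb E_t[g_T]+\eta .$$
Sum this over all $T$ with $2\lambda<|T|\le k$, and over all $\rho$ whose image contains $T$. By Step 2, the probability over $t$ of a violation is at most
$$\sum_{u>2\lambda}k^u(k/m)^u+2^{3\ell}\eta\ \le\ 16^{-2\lambda}+2^{3\ell}\eta .$$
Together with Step 1, the total probability is at most $N^{-8}+2\cdot2^{-\ell}\le3N^{-8}$. □

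### C.6 The Lower Bounds

LEMMA C.7 (COVERING). *Let $\Theta$ be a formula for $F$ of size at most $N^5$.*

1. *If $\Theta$ is complete, then for all $i\ne j$, some heavy subformula omits both $t_i$ and $t_j$.*
2. *If $\Theta$ is WHY SO? complete or WHY NO? complete, then each $t_i$ is omitted by some heavy subformula.*

PROOF. For part 1, suppose that no heavy subformula omits both variables. Fix $(W,t)$ as in Lemma C.6 with $I=\{i,j\}$. We build a protocol for the matching game. Alice computes $A=r(M)$ and Bob computes $B=r(K)$. Since $r$ is injective, it suffices to find an element of $A\cap B$.

Call the maximal subformulas that omit both $t_i$ and $t_j$ *blocks*. All blocks are light. The root is not a block, because $F$ depends on $t_i$. So the parent of every block contains $t_i$ or $t_j$. Regard the blocks as leaves. The only other leaves are occurrences of $t_i$ and $t_j$, which both players label $\{0\}$. A block $G$ is labelled as follows.

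- Alice uses $G(Q^1(A))$ if the parent of $G$ contains $t_i$, and $\{G(x^1(A))\}$ otherwise.
- Bob uses $G(Q^0(B))$ if the parent of $G$ contains $t_j$, and $\{G(x^0(B))\}$ otherwise.

Consider Alice's propagated set at a maximal subformula $H$ that omits $t_i$. If $H$ is a block, this set is $H(Q^1(A))$. Otherwise all leaves below $H$ carry singleton labels, and the set is $\{H(x^1(A))\}$. In both cases it is contained in $R_i(H,Q^1(A))$. Her set at the root is therefore contained in $R_i(\Theta,Q^1(A))$, which is $\{1\}$ by Lemma C.4. Symmetrically, Bob's set at the root is $\{0\}$.

By Lemma C.2, the players find a leaf with disjoint labels using $O(\lambda)$ bits. This leaf must be a block $G$. Suppose that its parent contains $t_i$; the case of $t_j$ is symmetric. Bob's label contains $v=G(x^0(B))$, so $B\in\mathcal F(G,0,v)$. Alice's label is then $\{1-v\}$, so she knows $v$, and $G$ equals $1-v$ throughout $Q^1(A)$.

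If a set $B'$ is disjoint from $A$, then $x^0(B')\in Q^1(A)$, and so $B'\notin\mathcal F(G,0,v)$. Thus $A$ is a transversal of this family. Alice sends a minimal transversal $T\subseteq A$. It lies in the image of $r$, so $|T|\le2\lambda$ by Lemma C.6. Bob replies with an element of $T\cap B\subseteq A\cap B$.

The protocol uses $O(\lambda\log m)=O(\lambda\log\lambda)$ bits. Lemma C.3 requires $\Omega(\lambda^2)$ bits, a contradiction.

For part 2, take $I=\{i\}$, and let the blocks be the maximal subformulas omitting $t_i$. If $\Theta$ is WHY SO? complete, Alice labels each block $G$ by $G(Q^1(A))$, and Bob labels it by $\{G(x^0(B))\}$. Their sets at the root are $\{1\}$ and $\{F(x^0(B))\}=\{0\}$. The rest of the argument is unchanged. If $\Theta$ is WHY NO? complete, exchange the roles of the players. □

PROOF THEOREM 3.4 (TIGHTNESS). For part 1, the parity of $u$ terms has formulas of size $O(u^\beta)$. So each bit of $Wt$, and each of the two parities in $F$, has size $N^{\beta+o(1)}$. The same holds for
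$$y_{r(e)}=\bigvee_{u\in[m]}\big(y_u\wedge[r(e)=u]\big).$$
Computing reachability by repeated squaring, and checking the parity of each component, gives a primitive formula for $h$ of size $\nu^{O(\log\nu)}=N^{o(1)}$. Substituting these formulas proves the claim.

For parts 2 and 3 we may assume $|\Theta|\le N^5$. Call a heavy subformula *minimal* if none of its proper subformulas is heavy. Distinct minimal heavy subformulas have disjoint sets of leaves. Every heavy subformula contains a minimal one, which omits every variable that the larger one omits.

Each heavy subformula omits at most $\mu=N^{o(1)}$ entries of $t$. By Lemma C.7, the number of minimal heavy subformulas is therefore at least $N/\mu$ in part 2, and at least $\binom N2/\binom\mu2$ in part 3. Each has size at least $N-\mu$, and in the primitive case more than $N^{2-\delta}$. Since $\delta>0$ was arbitrary and $n=N^{1+o(1)}$, the bounds follow. □

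PROOF PROP. 3.5 (FULL DISSOCIATION). For $y\in\{0,1\}^k$ and one further input $z$, let
$$f(y,z)=h(y)\oplus\big(z\wedge[y\in\{\mathbf0,\mathbf1\}]\big).$$
This function has formulas of size $\nu^{O(\log\nu)}$. Under full dissociation, Lemma 2.3 holds with ranges obtained by labelling each leaf with its values on the subcube and propagating.

Let $z=0$, and let $y$ be the indicator vector of a perfect matching $M$. As in Lemma C.4, $z$ is a semantic cause at this point, and every witness containing the point contains the subcube $\{z=0,\ y=1\text{ on }M\}$. A complete formula therefore propagates to $\{1\}$ on this subcube. Symmetrically, it propagates to $\{0\}$ on $\{z=0,\ y=0\text{ on }K\}$ for each odd cut $K$.

A leaf with disjoint labels is a variable $y_e$ with $e\in M\cap K$. By Lemmas C.2 and C.3, the logarithm of the size of the formula is $\Omega(\nu)$. □

## D. DETAILS SECTION 4

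PROOF THEOREM 4.1 (QUERY REWRITING). Take relation symbols $\mathsf S,\mathsf T$ and fresh tuples of variables $\vec u,\vec v$. For $a,b\in\{0,1\}$, form $q_{ab}$ from $q$ by replacing each atom $\mathsf P(\vec w)$ with
$$(e_1\wedge a)\vee(\neg e_1\wedge e_2\wedge b)\vee(\neg e_1\wedge\neg e_2\wedge\mathsf P(\vec w)).$$
Here $e_1$ is $\vec w=\vec u$ if $\mathsf P=\mathsf S$, and is false otherwise. Likewise, $e_2$ is $\vec w=\vec v$ if $\mathsf P=\mathsf T$, and is false otherwise. Define
$$q^*=\bigvee_{\mathsf S}\exists\vec u\ \bigwedge_{\mathsf T}\forall\vec v\ \ \mathrm{mux}\big(\mathsf S(\vec u);\ \mathrm{mux}(\mathsf T(\vec v);q_{00},q_{01}),\ \mathrm{mux}(\mathsf T(\vec v);q_{10},q_{11})\big).$$
For a fixed schema, this sentence has length $O(|q|)$.

Fix a domain, and let $\Phi$ be the lineage of $q$. Suppose $\mathsf S(\vec u)$ and $\mathsf T(\vec v)$ are instantiated as the tuples $X_i$ and $X_j$. The lineage of $q_{ab}$ then omits $X_i$ and $X_j$, and is equivalent to $\Phi^{ij}_{ab}$. These are the only properties of $\Phi^{ij}_{ab}$ that the proof of Theorem 3.1 uses for equivalence and stability. The outer connectives and quantifiers of $q^*$ expand to $\bigvee_i\bigwedge_j$. Hence $q^*$ is equivalent to $q$, and all $i$-cubes are $i$-stable for the expanded formula.

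Any further propagation of constants replaces a subformula by an equivalent one that has no new variables and no larger range. By (R2), this enlarges the range of no ancestor. All $i$-cubes therefore remain $i$-stable, and Lemma 2.3 completes the proof. □
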